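\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newtheorem{claim}[example]{Claim}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{corollary}[example]{Corollary}

\newenvironment{pf}{\par\noindent\emph{Proof:}}{\hfill Q.E.D.\par\medskip}
\newenvironment{pfclaim}{\par\noindent\emph{Proof of Claim:}}%
  {\hfill{\footnotesize\textsc{q.e.d.}}\par\medskip}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stp}{\mathit{stop}}

\begin{document}

\title{On the Size of Approximate Finite Models in some Fuzzy Description Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuzzy Description Logics (DLs) add degrees of truth to classical DLs. Under
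\L ukasiewicz and Product semantics, fuzzy $\ALC$ with general concept
inclusions is known to lack the Finite Model Property (FMP). We ask by how much
the property fails: how many elements are needed to satisfy every axiom of a
knowledge base to degree $1-\eps$? For a satisfiable \L ukasiewicz knowledge
base without finite models, we show that this number is at least logarithmic
and at most polynomial in $1/\eps$, and that both bounds are attained. The
possible upper growth exponents are exactly the non-negative reals that are the
limit superior of a computable sequence of rationals. Those in $[0,d]$ are the
ones that occur with $d$ concept names, one role and no nested quantifiers.
Under Product semantics the slowest unbounded growth is $\log\log(1/\eps)$,
and we characterize the rates from $\log(1/\eps)$ upwards, up to a polynomial
and a constant factor in $\eps$, by nondeterministic running times. As a
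by-product, \L ukasiewicz satisfiability is undecidable with one concept name,
one role and no nested quantifiers.
\end{abstract}

\section{Introduction}

\emph{Description Logics} (DLs)~\cite{DLHandbook} describe a domain by means of
concepts, roles and axioms relating them. Their fuzzy
versions~\cite{Straccia01,Hajek05} let concepts and roles take values in
$[0,1]$, so that vague notions can be described as well. The resulting logic
depends on the operators chosen for the connectives. We are concerned with the
two families in Table~\ref{tab:operators}.

\begin{table}[htbp]
\caption{The two families of fuzzy operators}
\label{tab:operators}
\begin{scriptsize}
\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
family & $\alpha\otimes\beta$ & $\alpha\oplus\beta$ & $\ominus\alpha$ &
$\alpha\Rightarrow\beta$\\
\hline\hline
\L ukasiewicz & $\max\{\alpha+\beta-1,0\}$ & $\min\{\alpha+\beta,1\}$ &
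$1-\alpha$ & $\min\{1-\alpha+\beta,1\}$\\
\hline
Product & $\alpha\beta$ & $\alpha+\beta-\alpha\beta$ &
$1$ if $\alpha=0$, else $0$ & $1$ if $\alpha\le\beta$, else $\beta/\alpha$\\
\hline
\end{tabular}
\end{center}
\end{scriptsize}
\end{table}

In crisp $\ALC$ every satisfiable knowledge base (KB) has a finite model.
Bobillo, Bou and Straccia~\cite{BBS} showed that this Finite Model Property
(FMP) is lost under both families. Their counterexample $\KB_2$ has one concept
name, one role and no nested quantifiers. Later work established
undecidability for these and many related
logics~\cite{BP11,CS11,BDP15,Vidal}, and found decidable alternatives such as
the G\"odel~\cite{BDP14} and the non-expansive~\cite{GSW} versions of $\ALC$.

These results treat the existence of a finite model as a yes-or-no matter.
However, $\KB_2$ very nearly has one. Under \L ukasiewicz semantics it forces
the degrees $\frac12,\frac34,\frac78,\dots$, and if we cut this sequence after
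$30$ terms, then no axiom is violated by more than $10^{-9}$. Is every
counterexample so close to having a finite model? Can one be closer still?

To make this precise, let $N_\KB(k)$ be the least size of a finite
interpretation in which all axioms of $\KB$ hold to degree at least $1-2^{-k}$.
As far as we know, the growth of this function has not been studied. We prove
the following.
\begin{itemize}
\item Under \L ukasiewicz semantics, if $\KB$ is satisfiable but has no finite
model, then $k/c\le N_\KB(k)\le c\,2^{dk}$ for some constants $c,d$
(Theorem~\ref{thm:gap}). The KB $\KB_2$ has the slowest possible growth.

\item The upper bound is attained as well, and so are all intermediate rates
that meet a mild computability condition (Theorem~\ref{thm:rates}). We
determine exactly which growth exponents occur, both in general and for KBs
with $d$ concept names, one role and no nested quantifiers
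(Theorem~\ref{thm:exponents}).

\item Under Product semantics the slowest unbounded growth is $\log k$
(Propositions~\ref{prop:prodbounds} and~\ref{prop:K3}). Up to a polynomial and
a constant shift of $k$, the functions $k+N_\KB(k)$ are exactly the times that
nondeterministic Turing machines need to print at least $k$ symbols and accept
(Theorem~\ref{thm:product}).
\end{itemize}

The main difficulty in realizing a rate is that an approximate model may make
a small error at every element, and these errors could add up. Under
\L ukasiewicz semantics we use extra successors to remove the error at every
step, at the cost of a constant factor in size. The same successors let a
single truth degree hold a whole machine configuration. Under Product
semantics we instead make the logarithms of the degrees grow faster than the
errors.

Several ideas come from other areas. The function $N_\KB$ is modelled on the
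sofic and hyperlinear profiles of groups~\cite{Cornulier,SV}. The form of
Theorem~\ref{thm:exponents}, and the averaging in its proof, follow
Meyerovitch's description of the entropy dimensions of
subshifts~\cite{Meyerovitch}. Coding stacks by digits with gaps is taken from
analog computation~\cite{SS}. There it is also known that noise acts as a
space bound on bounded domains~\cite{AB} and can be overcome on unbounded
ones~\cite{GCB}.

We proceed in three steps. Section~\ref{sec:alc} fixes the logics and defines
approximate models, Section~\ref{sec:approx} proves the results above, and
Section~\ref{sec:discussion} draws some consequences and states what remains
open.

\section{Fuzzy Description Logics $\ALC$}
\label{sec:alc}

We work with the language of~\cite{BBS}.

\paragraph{\textsc{Syntax}}

Concepts are obtained from concept names $A$ and role names $R$ by the rule
\[
C,D\ \to\ \top\mid\bot\mid A\mid C\sqcap D\mid C\sqcup D\mid\neg C\mid
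\forall R.C\mid\exists R.C .
\]
A \emph{KB} is a finite set of axioms of the forms
$\langle a:C\ge\alpha\rangle$, $\langle a:C\le\alpha\rangle$,
$\langle(a,a'):R\ge\alpha\rangle$ and $\langle C\sqsubseteq D\ge\alpha\rangle$,
where $a,a'$ are individual names and $\alpha\in[0,1]$ is rational. We omit
the bound ``$\ge1$'', and use $=$ and $\equiv$ for pairs of opposite axioms.
For $d\ge1$, a KB is \emph{$d$-flat} if it has at most $d$ concept names, at
most one role name, and no quantifier in the scope of another.

\begin{example}
The $1$-flat KB $\KB_2$ of~\cite{BBS} consists of
\begin{enumerate}
\item[{\rm(1)}] $\langle a:A=0.5\rangle$
\item[{\rm(2)}] $\top\sqsubseteq\exists R.\top$
\item[{\rm(3)}] $\forall R.A\equiv\exists R.A$
\item[{\rm(4)}] $A\equiv(\forall R.A)\sqcap(\forall R.A)$
\end{enumerate}
We write $\KB_3$ for the result of replacing {\rm(4)} with
$\forall R.A\equiv A\sqcup A$.
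\end{example}

\paragraph{\textsc{Semantics}}

An \emph{interpretation} $\I$ has a nonempty domain $\Delta^\I$, and provides
functions $A^\I\colon\Delta^\I\to[0,1]$ and
$R^\I\colon\Delta^\I\times\Delta^\I\to[0,1]$ and elements $a^\I\in\Delta^\I$.
The symbols $\top,\bot,\sqcap,\sqcup,\neg$ are evaluated pointwise by
$1,0,\otimes,\oplus,\ominus$, and
\begin{align*}
(\exists R.C)^\I(x)&=\sup\nolimits_y\,\bigl(R^\I(x,y)\otimes C^\I(y)\bigr),\\
(\forall R.C)^\I(x)&=\inf\nolimits_y\,\bigl(R^\I(x,y)\Rightarrow C^\I(y)\bigr),\\
(C\sqsubseteq D)^\I&=\inf\nolimits_y\,\bigl(C^\I(y)\Rightarrow D^\I(y)\bigr).
\end{align*}
We call $\I$ \emph{witnessed}~\cite{Hajek05} if the first two extrema are
always attained, and \emph{strongly witnessed} if all three
are.\footnote{In~\cite{BBS} the word ``witnessed'' refers to the stronger
notion.} We also put $(a:C)^\I=C^\I(a^\I)$ and
$((a,a'):R)^\I=R^\I(a^\I,a'^{\,\I})$.

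The \emph{degree} of an axiom $\langle\tau\ge\alpha\rangle$ is
$\alpha\Rightarrow\tau^\I$, and that of $\langle\tau\le\alpha\rangle$ is
$\tau^\I\Rightarrow\alpha$. An \emph{$\eps$-model} of $\KB$ is an
interpretation in which every axiom of $\KB$ has degree at least $1-\eps$. The
$0$-models are the usual \emph{models}, and $\KB$ is \emph{satisfiable} if it
has one. For instance, in an $\eps$-model the axiom $C\sqsubseteq D$ means
$C^\I\le D^\I+\eps$ under \L ukasiewicz semantics, and $(1-\eps)C^\I\le D^\I$
under Product semantics. For integers $k\ge1$ we define
\[
N_\KB(k)=\min\{\,|\Delta^\I| : \I\text{ is a finite $2^{-k}$-model of }\KB\,\},
\]
with $\min\emptyset=\infty$. This function is nondecreasing.

Logarithms are binary and distances are taken in the maximum norm. Constants,
including those hidden in $O(\cdot)$, depend only on the KB, system or machine
under consideration.

\section{Approximate Models in Fuzzy $\ALC$}
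\label{sec:approx}

We treat \L ukasiewicz logic first, and it is the semantics of all statements
up to Theorem~\ref{thm:exponents}. Product logic comes afterwards.

\paragraph{\textsc{\L ukasiewicz logic: bounds}}

We start with the known counterexample.

\begin{proposition}
\label{prop:K2}
$k-4\le N_{\KB_2}(k)\le k$ for every $k\ge1$.
\end{proposition}

\begin{pf}
Let $\eps=2^{-k}$. Take the domain $\{1,\dots,k\}$ with $a^\I=1$ and
$A^\I(i)=1-2^{-i}$, and let $R^\I$ be the crisp successor relation with a loop
at $k$. Only axiom (4) is violated, at the element $k$ and by $\eps$.

Conversely, let $k\ge5$ and let $\I$ be a finite $\eps$-model. By (2) there
are elements $y_1=a^\I,y_2,\dots$ with $R^\I(y_i,y_{i+1})\ge1-\eps$. By (3),
$(\forall R.A)^\I(y_i)$ is within $2\eps$ of $A^\I(y_{i+1})$. If
$A^\I(y_i)>\eps$, then by (4) it is also within $\eps/2$ of
$(1+A^\I(y_i))/2$. Induction gives $|A^\I(y_i)-(1-2^{-i})|\le5\eps$ for all
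$i$. Hence $y_1,\dots,y_{k-4}$ are distinct.
\end{pf}

The general upper bound is obtained by filtration.

\begin{proposition}
\label{prop:upper}
If $\KB$ is satisfiable, then $N_\KB(k)=O(2^{dk})$ for some $d$. If moreover
$\KB$ is $d$-flat, the bound holds with that $d$.
\end{proposition}

\begin{pf}
Let $\I$ be a model, let $0<\eta\le1$, and let $\mathcal E$ be the set of
concepts $E$ such that some $\exists R.E$ or $\forall R.E$ occurs in $\KB$.
Split $\Delta^\I$ into $O(\eta^{-d})$ cells, so that each $E\in\mathcal E$
varies by $O(\eta)$ on each cell and each element named in $\KB$ is alone in
its cell. This is possible with $d=|\mathcal E|$. In the $d$-flat case it is
enough to split according to the $d$ concept names, of which the concepts in
$\mathcal E$ are Lipschitz functions.

Let $\J$ consist of one element of each cell, with concept names and the
individuals of $\KB$ interpreted as in $\I$, and with
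\[
R^\J(u,v)=\sup\{R^\I(u,y): y\text{ is in the cell of }v\}.
\]
By induction, $|C^\J(u)-C^\I(u)|=O(\eta)$ for every subconcept $C$ of $\KB$.
For the connectives, this holds because the operators are Lipschitz. For the
quantifiers, write $\bar y$ for the chosen element of the cell of $y$. Then
\begin{align*}
(\exists R.E)^\J(u)&=\sup\nolimits_{y\in\Delta^\I}\bigl(R^\I(u,y)\otimes E^\J(\bar y)\bigr),\\
(\forall R.E)^\J(u)&=\inf\nolimits_{y\in\Delta^\I}\bigl(R^\I(u,y)\Rightarrow E^\J(\bar y)\bigr),
\end{align*}
and $E^\J(\bar y)=E^\I(y)+O(\eta)$. Thus $\J$ is an $O(\eta)$-model.
\end{pf}

The lower bound comes from the fact that a sufficiently good approximate model
can be repaired.

\begin{proposition}
\label{prop:repair}
For every $\KB$ there is a constant $c$ such that, if $\KB$ has an
$\eps$-model with $n$ elements and $\eps<2^{-cn}$, then $\KB$ has a model with
$n$ elements.
\end{proposition}

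\begin{pf}
Let $\I$ be the $\eps$-model. For each element $x$ and each subconcept
$\exists R.C$ or $\forall R.C$ of $\KB$, choose a witness $y$ and call the
triple $(R,x,y)$ \emph{kept}. The triples named by role assertions are kept
too. Setting the roles to $0$ on all other triples changes no value of a
subconcept and no degree of an axiom.

We take unknowns in $[0,1]$: one $v_{C,x}$ for each subconcept and element,
one $r_{R,x,y}$ for each kept triple, and one more, $e$. Their number is
$m=O(n)$. For non-atomic $C$, the semantics makes $v_{C,x}$ a maximum or a
minimum of affine expressions. For example,
\[
v_{\exists R.C,x}=\max\bigl(\{0\}\cup
\{r_{R,x,y}+v_{C,y}-1:(R,x,y)\text{ is kept}\}\bigr).
\]
We impose the corresponding inequality for each expression, and equality for
one that attains the extremum in $\I$. We also impose the axioms with error
$e$. For example, $\langle C\sqsubseteq D\ge\alpha\rangle$ gives
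$1-v_{C,x}+v_{D,x}\ge\alpha-e$ for all $x$.

Every solution of this linear system yields an $e$-model on $\Delta^\I$, and
$\I$ yields a solution with $e=\eps$. The least value $e^*$ of $e$ is taken at
a vertex. In each constraint the coefficients are integers whose absolute
values sum to at most $3$, so every $m\times m$ determinant is at most $3^m$
in absolute value. Let $q$ be a common denominator of the bounds in $\KB$. By
Cramer's rule, either $e^*=0$ or $e^*\ge1/(q3^m)\ge2^{-cn}$ for a suitable
$c$. Since $e^*\le\eps$, the first case holds.
\end{pf}

\begin{theorem}[\L ukasiewicz Case]
\label{thm:gap}
Every KB $\KB$ satisfies exactly one of the following conditions.
\begin{enumerate}
\item $\KB$ is unsatisfiable, and $N_\KB(k)=\infty$ for all large $k$.
\item $\KB$ has a finite model, and $N_\KB$ is eventually constant.
\item $\KB$ has a strongly witnessed model but no finite one, and there are
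constants $c,d$ such that $k/c\le N_\KB(k)\le c\,2^{dk}$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{pf}
In view of Propositions~\ref{prop:upper} and~\ref{prop:repair}, we only have
to find a strongly witnessed model when there is a finite $2^{-k}$-model
$\I_k$ for every $k$. This is the usual ultraproduct argument~\cite{CK}
(compare~\cite{Hajek07}). On $\prod_k\Delta^{\I_k}$, interpret individuals
coordinatewise, and concept and role names by limits along a nonprincipal
ultrafilter. By induction, every concept and every inclusion takes the limit
of its values in the $\I_k$. Indeed, the operators are continuous, and each
supremum or infimum is attained at the sequence of its witnesses in the
$\I_k$. So all axioms have degree $1$.
\end{pf}

\paragraph{\textsc{\L ukasiewicz logic: the rates that occur}}

We translate machines into KBs through an intermediate notion. A
\emph{branching system of dimension $d$} has finitely many states, an initial
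state $q_0$, and a finite nonempty set of \emph{rules}
$(q;q_1,\dots,q_r;P)$. Here $r\ge0$ and $P\subseteq([0,1]^d)^{r+1}$ is a
nonempty rational polytope. A set $S$ of pairs $(q,x)$, with $q$ a state and
$x\in[0,1]^d$, is \emph{$\eps$-closed} if
\begin{itemize}
\item it contains some $(q_0,x)$ with $\|x\|\le\eps$, and
\item for each $(q,x)\in S$ there are a rule $(q;q_1,\dots,q_r;P)$ and
\emph{children} $(q_1,y_1),\dots,(q_r,y_r)\in S$ such that
$(x,y_1,\dots,y_r)$ is within $\eps$ of $P$.
\end{itemize}

We use two classical facts. By McNaughton's Theorem~\cite{McN}, every
continuous function $[0,1]^m\to[0,1]$ made of finitely many affine pieces with
integer coefficients is expressed by a quantifier-free concept, and such a
concept can be found effectively. By Hoffman's bound~\cite{Hoffman}, the
distance from $z$ to a fixed nonempty polyhedron given by affine inequalities
$f_i\le0$ is $O(\max\{0,f_1(z),f_2(z),\dots\})$.

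\begin{lemma}
\label{lem:systems}
From a branching system of dimension $d$ one can compute a $d$-flat KB $\KB$
such that:
\begin{enumerate}
\item every $\eps$-closed set $S$ yields an $O(\eps)$-model of $\KB$, which
has $O(|S|)$ elements if $S$ is finite;
\item for small $\eps$, every $\eps$-model of $\KB$ with $n<\infty$ elements
yields an $O(\eps)$-closed set with at most $n$ elements.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $\bar r\ge1$ bound the number of children in a rule. A \emph{slot} is a
pair $(q,i)$ with $q$ a state and $1\le i\le\bar r$. Number the slots
$0,\dots,L-1$, and give slot $s$ the interval
$J_s=[\frac{2s}{2L},\frac{2s+1}{2L}]$. The concept names are $A_1,\dots,A_d$.
McNaughton's Theorem provides concepts with the values
\[
H_s=\max\{0,\,1-2L\cdot\mathrm{dist}(A_1,J_s)\},\qquad
X_1=\mathrm{dist}(2L\cdot A_1,\,2\mathbb Z).
\]
Thus $H_s$ tells whether $A_1$ lies in $J_s$, and $X_1$ gives its relative
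position there. Note that $H_s+H_{s'}\le1$ for $s\ne s'$. Put $X_j=A_j$ for
$j\ge2$, and
\[
Y_{s,j}=\exists R.(H_s\sqcap X_j),\qquad
Y'_{s,j}=\exists R.(H_s\sqcap\neg X_j).
\]
We write $X$ and $Y_s$ for the corresponding $d$-tuples, and $z$ for the list
of all the concepts $H_s$, $X_j$, $\exists R.H_s$, $Y_{s,j}$ and $Y'_{s,j}$.

For each rule $(q;q_1,\dots,q_r;P)$ and each slot $s=(q,i)$, put $s_l=(q_l,l)$
and consider the polytope of values of $z$ defined by
\[
H_s=1,\quad \exists R.H_{s_l}=1,\quad Y_{s_l,j}+Y'_{s_l,j}=1,\quad
(X,Y_{s_1},\dots,Y_{s_r})\in P,
\]
for all $l\le r$ and $j\le d$. Write it as a system $f_1\le0,f_2\le0,\dots$
with integer coefficients, and form the function
$\max\{0,1-\max\{0,f_1,f_2,\dots\}\}$. Let $F$ be the maximum of these
functions over all the polytopes. By McNaughton's Theorem, $F(z)$ is a concept
without nested quantifiers. The axioms of $\KB$ are
\[
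\top\sqsubseteq F(z),\qquad a:H_{(q_0,1)},\qquad
\langle a:X_j\le0\rangle\quad(j\le d).
\]

For the first item, take the domain $S\times\{1,\dots,\bar r\}$. At $(q,x,i)$
choose the values of the $A_j$ so that $A_1\in J_{(q,i)}$ and $X=x$. Give this
element crisp edges to the elements $(q_l,y_l,l)$, where the $(q_l,y_l)$ are
the children of $(q,x)$. These successors lie in different slots, so
$\exists R.H_{s_l}=1$, $Y_{s_l}=y_l$ and $Y'_{s_l,j}=1-Y_{s_l,j}$. Hence $z$
is within $\eps$ of one of the polytopes, and $F(z)\ge1-O(\eps)$. Finally,
interpret $a$ as an element $(q_0,x,1)$ with $\|x\|\le\eps$.

For the second item, Hoffman's bound gives $\delta=O(\eps)$ such that, at
every element $u$, the value of $z$ is within $\delta$ of one of the
polytopes. We may assume $\eps\le\delta<\frac12$. Then there is exactly one
slot $(q,i)$ with $H_{(q,i)}(u)\ge1-\delta$, and we put $(q,X(u))$ into $S$.
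The element named $a$ provides the initial pair.

Consider the rule of the polytope chosen for $u$. For each $l$ there is an
element $v_l$ with $R(u,v_l)\otimes H_{s_l}(v_l)\ge1-\delta$. Its slot is
$s_l$, and
\[
Y_{s_l,j}(u)\ge X_j(v_l)-\delta,\qquad Y'_{s_l,j}(u)\ge1-X_j(v_l)-\delta .
\]
The left-hand sides add up to at most $1+2\delta$, so
$|Y_{s_l,j}(u)-X_j(v_l)|\le3\delta$. Therefore $(X(u),X(v_1),\dots,X(v_r))$ is
within $4\delta$ of $P$.
\end{pf}

A \emph{stack machine} has finitely many states, including an initial state
$q_0$ and a state $\stp$, and $m$ stacks which are initially empty. The
letters of stack $i$ are $1,\dots,s_i-1$, where $s_i\ge2$, and the top of an
empty stack is read as $0$. The first stack has a single letter and is called
the \emph{clock}. An \emph{instruction} applies to a given state other than
$\stp$ and to given tops $\sigma_1,\dots,\sigma_m$. It consists of a finite,
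possibly empty, list of \emph{moves}. A move selects a new state and, on each
stack, pushes a letter, pops a letter (if $\sigma_i\ne0$) or does nothing.

The machine is alternating: it chooses one applicable instruction and follows
all of its moves. Accordingly, a configuration is \emph{served} in a set $S$
if all moves of some applicable instruction lead into $S$. A set $S$ of
configurations containing the initial one is
\begin{itemize}
\item an \emph{$h$-run}, for $h\le\infty$, if each member is served in $S$ or
has state $\stp$ and a clock of height at least $h$;
\item an \emph{$h$-fragment} if each member is served in $S$ or has some stack
of height at least $h$.
\end{itemize}
The machine \emph{fits} $(d,p)$ if its stacks can be divided into $d$ groups
so that the product of the $s_i$ in each group is at most $2^{p-1}$.

\begin{lemma}
\label{lem:machines}
From a stack machine $M$ that fits $(d,p)$ one can compute a $d$-flat KB $\KB$
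such that, for some constant $c$ and all integers $h,k\ge1$:
\begin{enumerate}
\item if $M$ has an $\infty$-run, then $\KB$ is satisfiable;
\item if $ph\ge k+c$ and $M$ has an $h$-run of size $n$, then
$N_\KB(k)\le cn$;
\item if $ph\le k-c$ and $N_\KB(k)<\infty$, then $M$ has an $h$-fragment of
size at most $N_\KB(k)$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $b=2^p$. For a finite or infinite word $w=w(1)w(2)\dots$ over the letters
of a stack, written top first, let $[w]=\sum_tw(t)b^{-t}$. Finite words are
padded with zeros. As $s_i\le b/2$, we have $[w]<\frac12$, so $w$ has top
$\sigma$ exactly when $\sigma\le b[w]\le\sigma+\frac12$.

Give the stacks $i_1,i_2,i_3,\dots$ of each group the weights
$2,\ 2s_{i_1},\ 2s_{i_1}s_{i_2},\dots$. Let
$\Lambda\colon\mathbb R^m\to\mathbb R^d$ form the weighted sum within each
group. The \emph{code} of $(w_1,\dots,w_m)$ is $\Lambda([w_1],\dots,[w_m])$.
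Its digits in base $b$ are even and at most $b-2$, and the digits in position
$t$ determine all the $w_i(t)$. Looking at the first digit where two codes
differ, we get:
\begin{description}
\item[Separation:] if two tuples of words differ in some position $t\le h$,
then their codes are at distance at least $b^{-h}$.
\end{description}

We define a branching system. Its states are those of $M$, together with a
\emph{checking} state $\chi_i$ for each stack. Put
$\iota(\xi)=(\xi,0,\dots,0)$. In the rules below the parameters $\xi$ and
$\xi_i$ range over $[0,1]$. All polytopes are intersected with the unit cube,
and empty ones are dropped.
\begin{description}
\item[R1:] $(\chi_i,\iota(0))$ needs no children.
\item[R2:] For each letter $\sigma$ of stack $i$, the pair
$(\chi_i,\iota((\sigma+\xi)/b))$ has the child $(\chi_i,\iota(\xi))$.
\item[R3:] For each instruction with state $q$ and tops $\sigma_i$, and subject
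to $\sigma_i\le b\xi_i\le\sigma_i+\frac12$ for all $i$, the pair
$(q,\Lambda(\xi_1,\dots,\xi_m))$ has the $m$ children $(\chi_i,\iota(\xi_i))$
and one child $(q',\Lambda(\xi'_1,\dots,\xi'_m))$ for each move. Here $q'$ is
the new state, and $\xi'_i$ is $(\sigma+\xi_i)/b$, $b\xi_i-\sigma_i$ or $\xi_i$
according as the move pushes $\sigma$, pops or does nothing.
\item[R4:] Subject to $\xi_1=1/(b-1)$, the pair
$(\stp,\Lambda(\xi_1,\dots,\xi_m))$ has the $m$ children
$(\chi_i,\iota(\xi_i))$.
\end{description}
Let $\KB$ be the KB given by Lemma~\ref{lem:systems}.

For the first two items, take an $h$-run. Fix a serving instruction for each
served configuration, and discard the configurations that cannot be reached
through these instructions. Since the stacks start empty, the contents that
occur on stack $i$ are now closed under popping. Collect the state and code of
each configuration, and the pair $(\chi_i,\iota([w]))$ for each content $w$ of
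stack $i$. This multiplies the size by at most $m+1$. Every pair obeys a rule
exactly, except those with state $\stp$. These obey R4 up to $O(b^{-h})$,
because a clock $w$ of height $t$ has $[w]=(1-b^{-t})/(b-1)$. For $h=\infty$
there are no such pairs. Both items now follow from Lemma~\ref{lem:systems}.

For the third item, Lemma~\ref{lem:systems} gives an $\eps$-closed set $S$
with $|S|\le N_\KB(k)$ and $\eps=O(2^{-k})$. By taking $c$ large, we may
assume that $\eps b^h$ is smaller than any constant we need.

\begin{claim}
If $(\chi_i,x)\in S$, then $|x_1-[w]|\le4\eps$ for some finite or infinite
word $w$ over the letters of stack $i$.
\end{claim}

\begin{pfclaim}
Either R1 applies and $x_1\le\eps$, or R2 gives a letter $\sigma$ and a pair
$(\chi_i,y)\in S$ with $|x_1-(\sigma+y_1)/b|\le2\eps$. Iterating, we obtain a
word $w$ with $|x_1-[w]|\le2\eps(1+b^{-1}+b^{-2}+\cdots)$.
\end{pfclaim}

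Call a configuration with state $q$ \emph{represented} if its stacks have
height at most $h$ and $S$ contains a pair $(q,x)$ with $x$ within $c_1\eps$
of its code. The constant $c_1\ge1$ is fixed below. The initial configuration
is represented, and by Separation at most $|S|$ configurations are. It remains
to see that they form an $h$-fragment.

Let $(q,x)$ represent a configuration whose contents $w_1,\dots,w_m$ all have
length less than $h$. This pair and its children are within $\eps$ of an exact
instance of R3 or R4, with parameters $\xi_1,\dots,\xi_m$. The Claim, applied
to the checking children, gives words $w'_i$ with $|\xi_i-[w'_i]|\le5\eps$.
The codes of $(w_i)$ and $(w'_i)$ are then at distance at most
$c_1\eps+O(\eps)<b^{-h}$. By Separation, $w'_i$ and $w_i$ agree up to position
$h$. As $w_i(h)=0$, they are equal. Thus
\[
|\xi_i-[w_i]|\le5\eps\qquad(i\le m),
\]
and this bound does not involve $c_1$.

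The rule is not R4, since $1/(b-1)-[w_1]\ge b^{-h}>5\eps$. So it comes from an
instruction, and this instruction is applicable because $5b\eps<\frac12$. The
remaining children are within $O(\eps)$ of the codes of the configurations
produced by its moves, with a constant that does not depend on $c_1$. We take
$c_1$ to be at least this constant. Those configurations are then represented,
so the given one is served.
\end{pf}

Call a function $g$ on the positive integers \emph{easy} if it takes natural
numbers as values and a deterministic multitape Turing machine computes $g(k)$
from $k$, both in binary, in $o(k)$ steps. This allows time exponential in the
length of the input, and it covers all polynomial-time functions.

\begin{theorem}[\L ukasiewicz Case]
\label{thm:rates}
Let $d\ge1$.
\begin{enumerate}
\item Some satisfiable $d$-flat KB has $N_\KB(k)=\Theta(2^{dk})$.
\item Let $g$ be easy and nondecreasing, let $\gamma<d$, and suppose that
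$\log k\le g(k)\le\gamma k$ for all large $k$. Then there are a satisfiable
$d$-flat KB $\KB$ and a constant $c$ such that, for all large $k$,
\[
2^{g(k-c)}\ \le\ N_\KB(k)\ \le\ c\,2^{g(k+c)} .
\]
\end{enumerate}
\end{theorem}

\begin{pf}
For the first item, take one state and one rule, in which $x$ has the $2^d$
children $(x+\sigma)/2$ with $\sigma\in\{0,1\}^d$. The whole cube is
$0$-closed. By induction, an $\eps$-closed set comes within $3\eps$ of every
dyadic point of $[0,1)^d$, so it has at least $(6\eps)^{-d}$ elements. Now
apply Lemma~\ref{lem:systems} and Proposition~\ref{prop:upper}.

For the second item we build a stack machine. Besides the clock, it has $d$
\emph{tree stacks} with $2^\ell$ letters each, and some \emph{work stacks} for
binary arithmetic and for computing $g$ (two stacks simulate a tape).
Multiplication and division by a constant can be left to the finite control.
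Hence the work stacks and their letters can be fixed before $\ell$ and $p$,
and the machine fits $(d,p)$ with $p=\ell+p_0$, where $p_0$ does not depend on
$\ell$. Choose $\ell$ so large that $\gamma p<d\ell$.

The machine works in rounds. At the start of a round, a work stack holds in
binary the height $j$ of the clock, and the tree stacks are empty. The first
round has $j=1$. A round goes as follows.
\begin{enumerate}
\item[(a)] Choose $j'\in\{2j,2j+1\}$ and compute
$t=\lceil g(pj')/(d\ell)\rceil$. Then follow both (b) and (c).
\item[(b)] Erase everything except $t$, including the clock, and enter a fixed
state. Then repeat $t$ times, counting down in binary: follow all $2^{d\ell}$
ways of pushing one letter on each tree stack. End with an instruction without
moves. We call the part after the erasure the \emph{tree of depth $t$}.
\item[(c)] Raise the clock to height $j'$, counting in binary. Then choose
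between entering $\stp$ and starting the next round.
\end{enumerate}
Let $\KB$ and $c_0$ be the KB and the constant given by
Lemma~\ref{lem:machines}. Never stopping gives an $\infty$-run, so $\KB$ is
satisfiable.

For the upper bound, let $h=\lceil(k+c_0)/p\rceil$. Make the choices in (a)
follow the binary digits of $h$, and stop when the clock has height $h$. This
gives an $h$-run. Outside its tree, a round uses $O(j')$ configurations,
because $g$ is easy and binary counting takes amortized constant time. These
numbers add up to $O(h)$. The tree of depth $t$ has
\[
\sum_{i=0}^t2^{d\ell(t-i)}\cdot O(\log(i+2))=O(2^{d\ell t})
\]
configurations, and they depend only on $t$. Rounds with the same $t$
therefore share their tree, and all the trees together have $O(2^{g(ph)})$
configurations. Since $h\le2^{g(ph)}$ and $ph\le k+c_0+p$, we get
$N_\KB(k)=O(2^{g(k+c_0+p)})$.

For the lower bound, let $h=\lfloor(k-c_0)/p\rfloor$ be large, and let $S$ be
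an $h$-fragment of size at most $N_\KB(k)$. Every member of $S$ whose stacks
are all lower than $h$ is served, so its state is not $\stp$. In a round with
$j<h$ the work stacks have height $o(h)$, and hence stay lower than $h$. If $S$
contains the start of such a round, it thus contains step (a) for some $j'$.
If $j'<h$, it also contains the start of the next round. So $S$ contains step
(a) of a round with $j<h\le j'$, and then also the root of its tree. This tree
has depth at least $t_0=\lceil g(ph)/(d\ell)\rceil$. Moreover $t_0<h$ for
large $h$, because $\gamma p<d\ell$. Therefore $S$ contains the tree down to
depth $t_0$, and
\[
|S|\ \ge\ 2^{d\ell t_0}\ \ge\ 2^{g(ph)}\ \ge\ 2^{g(k-c_0-p)} .
\]
\end{pf}

For example, the format of $\KB_2$ already allows the rates $\Theta(k\log k)$,
$\Theta(k^{3/2})$, $\Theta(2^{\sqrt k})$ and $\Theta(2^{k/3})$.

We can now describe the exponents completely. The \emph{upper exponent} and
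the \emph{lower exponent} of a satisfiable KB are the limit superior and the
limit inferior of $(\log N_\KB(k))/k$. If both equal $\beta$, we call $\beta$
the \emph{exponent}; the smallest $\eps$-models then have $\eps^{-\beta+o(1)}$
elements. As in~\cite{ZW}, let $\Pi_2$, $\Sigma_2$ and $\Delta_2$ be the sets
of reals that are, respectively, the limit superior, the limit inferior and
the limit of a computable sequence of rationals.

\begin{theorem}[\L ukasiewicz Case]
\label{thm:exponents}
Let $d\ge1$. Among satisfiable $d$-flat KBs,
\begin{enumerate}
\item the set of upper exponents is $\Pi_2\cap[0,d]$,
\item the set of lower exponents is $\Sigma_2\cap[0,d]$,
\item the set of exponents is $\Delta_2\cap[0,d]$.
\end{enumerate}
Among all satisfiable KBs, the same holds with $[0,\infty)$ in place of
$[0,d]$.
\end{theorem}

\begin{pf}
Whether $\KB$ has a $2^{-k}$-model with $n$ elements is decidable, by trying
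the finitely many linear systems in the proof of
Proposition~\ref{prop:repair}. So $\lceil\log N_\KB(k)\rceil/k$ is a
computable sequence when $\KB$ is satisfiable. Together with
Proposition~\ref{prop:upper}, this shows that no other numbers occur.

The number $d$ occurs by the first item of Theorem~\ref{thm:rates}. Let
$\beta\in[0,d)$ be the limit superior, the limit inferior or the limit of a
computable sequence $(\beta_i)$. After truncation we may assume that
$0\le\beta_i\le\gamma_0$ for a rational $\gamma_0\in(\beta,d)$. Take a machine
that prints $\beta_0,\beta_1,\dots$, say that it completes $\beta_i$ at step
$n_i$, and put $k_i=2^{n_i^2}$. Then $k_i/k_{i+1}\to0$. Let $G$ be the
continuous function that vanishes on $[0,k_0]$ and has slope $\beta_i$ on
$[k_i,k_{i+1}]$. For $i\ge1$ and $k$ in this interval,
\[
G(k)=\beta_{i-1}k_i+\beta_i(k-k_i)+O(k_{i-1}).
\]
Up to $o(1)$, the ratio $G(k)/k$ thus lies between $\beta_{i-1}$ and
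$\beta_i$, and equals $\beta_i$ at $k=k_{i+1}$. So it has the same limit
superior and the same limit inferior as $(\beta_i)$.

Let $g(k)=\lceil\log k\rceil+\lfloor G(k)\rfloor$. To compute it, we only have
to run the machine for $\sqrt{\log k}$ steps and do some arithmetic, so $g$ is
easy. Theorem~\ref{thm:rates} applies with any $\gamma\in(\gamma_0,d)$. Since
$g(k+1)-g(k)$ is bounded, it gives a KB with $\log N_\KB(k)=g(k)+O(1)$.
\end{pf}

\paragraph{\textsc{Product logic}}

For the rest of this section we use Product semantics. The Lipschitz property
is replaced by the following one, which can be read off
Table~\ref{tab:operators}.
\begin{description}
\item[Stability:] if one argument of $\otimes$, $\oplus$, $\ominus$ or
$\Rightarrow$ is multiplied by a factor in $[1/\lambda,\lambda]$, then the
result is multiplied by a factor in $[1/\lambda,\lambda]$.
\end{description}

We also need the analogue of the linear system in
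Proposition~\ref{prop:repair}. A \emph{description} on $n$ elements fixes the
named elements, the witnesses, and hence the kept triples. It has the same
$O(n)$ unknowns as before, and declares each of them except $e$ to be zero or
positive. This determines the values of negations. Besides $v_{\top,x}=1$ and
$v_{\bot,x}=0$, its constraints are:
\begin{itemize}
\item $v_{C\sqcap D,x}=v_{C,x}v_{D,x}$ and
$v_{C\sqcup D,x}=v_{C,x}+v_{D,x}-v_{C,x}v_{D,x}$;
\item $v_{\exists R.C,x}\ge r_{R,x,y}v_{C,y}$ for all kept triples, with
equality for the witness;
\item $r_{R,x,y}v_{\forall R.C,x}\le v_{C,y}$ for all kept triples, together
with one of two options: $v_{\forall R.C,x}=1$, or equality and $r_{R,x,y}>0$
for the witness;
\item the axioms with error $e$, such as $(1-e)\alpha v_{C,x}\le v_{D,x}$.
\end{itemize}
Every solution yields an $e$-model with $n$ elements. Conversely, every
$\eps$-model with $n$ elements yields a solution, with $e=\eps$, of some
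description.

\begin{proposition}
\label{prop:prodbounds}
Let $\KB$ be a KB under Product semantics.
\begin{enumerate}
\item Either $N_\KB$ is bounded, or $N_\KB(k)\ge(\log k)/c$ for some constant
$c$ and all $k$.
\item If $\KB$ has a strongly witnessed model, then $N_\KB(k)=O(2^{dk})$ for
some $d$.
\end{enumerate}
\end{proposition}

\begin{pf}
For the first item we use the following bound on quantifier
elimination~\cite[Theorem~14.16]{BPR}. If a subset of $\mathbb R^m$ is defined
by sign conditions on integer polynomials of bounded degree and with bounded
coefficients, then its projection to one coordinate is defined by sign
conditions on integer polynomials whose coefficients have $2^{O(m)}$ bits.

Let $n=N_\KB(k)<\infty$, and let $e^*\le2^{-k}$ be the infimum of $e$ over the
solutions of a corresponding description. If $e^*=0$, then $N_\KB$ is bounded
by $n$. Otherwise $e^*$ is a positive root of a nonzero integer polynomial
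with coefficients of $2^{O(n)}$ bits. Cauchy's bound then gives
$e^*\ge2^{-2^{cn}}$, and so $k\le2^{cn}$.

For the second item, let $\I$ be a strongly witnessed model. The infimum that
defines $(\neg\neg E\sqsubseteq E)^\I$ is attained, so the positive values of
each concept $E$ are bounded away from $0$. In the proof of
Proposition~\ref{prop:upper} we can therefore choose $O(\eta^{-d})$ cells such
that, on each cell, each $E\in\mathcal E$ vanishes or varies by a factor of at
most $2^\eta$. By Stability, the same induction shows that $C^\J$ and $C^\I$
agree up to a factor $2^{O(\eta)}$. So $\J$ is an $O(\eta)$-model.
\end{pf}

The lower bound cannot be improved.

\begin{proposition}
\label{prop:K3}
Under Product semantics, $\KB_3$ has a strongly witnessed model and
$N_{\KB_3}(k)=\log k+O(1)$.
\end{proposition}

\begin{pf}
Let $\mu_i=2^{-2^{i-1}}$, so that $\mu_{i+1}=\mu_i^2$. We get a model on
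$\{1,2,\dots\}$ by taking $a^\I=1$, $A^\I(i)=1-\mu_i$, the crisp successor
relation for $R$, and $0$ for all other concept and role names. It is strongly
witnessed by the argument used for $\KB_2$ in~\cite{BBS}. Each element has one
successor, which witnesses the quantifiers. By induction, each concept
vanishes everywhere or is positive and tends to $1$. So
$C^\I(i)\Rightarrow D^\I(i)$ is constant or tends to $1$, and its infimum is
attained.

If we cut this model at $n$ and add a loop there, all axioms keep degree at
least $1/(1+\mu_n)\ge1-\mu_n$. This gives the upper bound.

Now take a finite $\eps$-model, with $\eps=2^{-k}$ and $k\ge6$. Choose
$y_1,y_2,\dots$ as in Proposition~\ref{prop:K2}, and put $u_i=1-A^\I(y_i)$. As
there, $(\forall R.A)^\I(y_i)$ is within $2\eps$ of $A^\I(y_{i+1})$, and so
$|u_{i+1}-u_i^2|\le3\eps$. The errors $e_i=|u_i-\mu_i|$ thus satisfy
$e_1\le\eps$ and $e_{i+1}\le e_i(2\mu_i+e_i)+3\eps$. Hence $e_2\le5\eps$, and
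by induction $e_i\le12\eps$ for all $i$. The elements $y_i$ with
$\mu_i>24\eps$ are therefore distinct, and there are $\log k-O(1)$ of them.
\end{pf}

Without the assumption of a strongly witnessed model, many more rates appear.
Let $T$ be a nondeterministic multitape Turing machine with a write-only
output tape, started on the empty input. We write $t_T(k)$ for the least
number of steps of an accepting computation that prints at least $k$ symbols,
or $\infty$ if there is none. Note that $t_T(k)\ge k$.

\begin{theorem}[Product Case]
\label{thm:product}
\mbox{}
\begin{enumerate}
\item For every $T$ there are a KB $\KB$ with a witnessed model and a constant
$c$ such that $t_T(k-c)\le N_\KB(k)\le c\,t_T(k)$ for all large $k$.
\item For every KB $\KB$ there are a machine $T$ and a constant $c$ such that
$N_\KB(k)\le t_T(k)\le(k+N_\KB(k+1))^c$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{pf}
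For the first item, we turn $T$ into a stack machine $M$ in which every
instruction has exactly one move. In a first phase, $M$ may idle in its
initial state, and then simulates $T$ with a constant slowdown. During this
phase it pushes a letter on the clock at every step, and a letter on an output
stack for every printed symbol. If $T$ accepts, a second phase empties these
two stacks, one letter per step, and takes one more step to enter $\stp$. So
if $k'$ symbols were printed, the second phase is $k'+1$ steps longer than the
first.

Take an integer $b\ge2\max_is_i$ and define $[w]$ as in
Lemma~\ref{lem:machines}. We use concept names $Q_q$ for the states $q$,
$G_\theta$ for the instructions $\theta$, and $U,Z,X_1,\dots,X_m$. The KB
contains
\begin{gather*}
a:Q_{q_0},\qquad a:X_i,\qquad\langle a:U=0.5\rangle,\qquad
\langle a:Z=0.5\rangle,\\
\top\sqsubseteq\exists R.\top,\qquad
\exists R.V\sqsubseteq\forall R.V\quad\text{for }V\in\{U,Z,X_1,\dots,X_m\},\\
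\neg\neg Q_q\sqsubseteq\textstyle\bigsqcup_\theta G_\theta,\qquad
\neg\neg G_\theta\sqsubseteq\forall R.Q_{q'},\qquad
\neg\neg Q_{\stp}\sqsubseteq Z .
\end{gather*}
Here $q\ne\stp$, the disjunction ranges over the instructions of $q$ (it is
$\bot$ if there are none), and $q'$ is the state to which $\theta$ leads.

Write $u,z,x_i$ for the values of $-\log U$, $-\log Z$, $-\log X_i$, and
$u',z',x'_i$ for the same quantities formed from $\forall R.U$, $\forall R.Z$,
$\forall R.X_i$. For each instruction $\theta$ with tops $\sigma_i$ we
require:
\begin{itemize}
\item $u'=2bu$, and $2\sigma_iu\le2bx_i\le(2\sigma_i+1)u$ for all $i$;
\item $x'_i=2x_i+2\sigma u$, or $x'_i+2b\sigma_iu=2b^2x_i$, or $x'_i=2bx_i$,
according as $\theta$ pushes $\sigma$ on stack $i$, pops it or leaves it alone;
\item $z'=2z$ in the first phase, and $2z'=z$ in the second.
\end{itemize}
Each of these is one or two inequalities with natural coefficients, and each
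inequality is expressed by an inclusion guarded by $\neg\neg G_\theta$. For
example, $2z'\ge z$ becomes
$\neg\neg G_\theta\sqcap(\forall R.Z)\sqcap(\forall R.Z)\sqsubseteq Z$.

A computation of $M$ gives an interpretation on its time points $n=0,1,\dots$.
We let $R$ be the crisp successor relation, with a loop at the last point if
there is one. The names $Q_q$ and $G_\theta$ are crisp and record the state
and the instruction. We put $u=(2b)^n$ and $x_i=[w_i]u$, where $w_i$ is the
content of stack $i$, and let $z$ start at $1$ and evolve as required. Idling
forever gives a witnessed model. A computation that prints $k'\ge k$ symbols
and reaches $\stp$ violates only $\neg\neg Q_{\stp}\sqsubseteq Z$. This axiom
has degree $2^{-z}\ge1-z$, with $z=2^{-k'-1}$. Hence $N_\KB(k)=O(t_T(k))$.

Conversely, take a finite $\eps$-model with $\eps=2^{-k}$ small. Starting at
$y_0=a^\I$, the axioms give elements $y_n$, states $q_n$ and instructions
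$\theta_n$ leading from $q_n$ to $q_{n+1}$, with
\[
R(y_n,y_{n+1})\ge1-\eps,\qquad Q_{q_n}(y_n)>0,\qquad G_{\theta_n}(y_n)>0 .
\]
The sequence continues until $q_n=\stp$. For each of the names $V$ above, the
values $(\forall R.V)(y_n)$ and $V(y_{n+1})$ agree up to a factor
$(1-\eps)^2$. So all the logarithms along the sequence are finite, and the
requirements of $\theta_n$ hold up to $O(\eps)$ when the primed quantities are
read as $u,z,x_i$ at $y_{n+1}$. In particular
$u(y_n)=(2b)^n(1+O(\eps))$, uniformly in $n$. The $y_n$ are therefore
distinct, and the sequence does reach $\stp$.

\begin{claim}
The instructions $\theta_0,\theta_1,\dots$ form a computation of $M$.
\end{claim}

\begin{pfclaim}
Suppose that $\theta_0,\dots,\theta_{n-1}$ do, and fix a stack $i$. For
$j\le n$, let $w_j$ be its content at time $j$, let $h_j\le j$ be its height,
and let $\xi_j=x_i(y_j)/u(y_j)$. For $j<n$, the requirements of $\theta_j$
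give $\xi_j\le1$ and
\[
\xi_{j+1}=\psi_j(\xi_j)+O(\eps(2b)^{-j}),
\]
where $\psi_j$ is the affine map of slope $b^{h_j-h_{j+1}}$ that sends $[w_j]$
to $[w_{j+1}]$. Hence the numbers $e_j=b^{h_j}|\xi_j-[w_j]|$ satisfy
$e_0=O(\eps)$ and $e_{j+1}\le e_j+O(\eps2^{-j})$. It follows that
$|\xi_n-[w_n]|=O(\eps)$, with a constant independent of $n$. The top
$\sigma_i$ expected by $\theta_n$ satisfies
$\sigma_i-O(\eps)\le b\xi_n\le\sigma_i+\frac12+O(\eps)$. For small $\eps$ it
is thus the top of $w_n$, and so $\theta_n$ is applicable.
\end{pfclaim}

We have obtained an accepting computation of $T$ with at most $|\Delta^\I|$
steps. Let it print $k'$ symbols. After a first phase of $n$ steps we have
$z=2^n(1+O(\eps))$, and at $\stp$ we have $z=2^{-k'-1}(1+O(\eps))+O(\eps)$.
The axiom for $\stp$ forces $z=O(\eps)$. Therefore $k'\ge k-c$, and
$t_T(k-c)\le|\Delta^\I|$.

We turn to the second item. The machine $T$ guesses $k$ and $n$ in unary, and
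a description on $n$ elements. It sets $e=2^{-k-1}$, $l=k+c_0$ and
$\eta=2^{-l}$, for a large constant $c_0$. It then converts the description
into a linear system, as follows. A constraint in which an unknown or a bound
$\alpha$ is zero is decided at once, or reduces to an equality between two
unknowns. Each positive unknown $v$ is replaced by $-\log v\ge0$. All
constraints except those for $\sqcup$ are now linear. Their constant terms are
rounded to multiples of $\eta$, with error $O(\eta)$, in the direction that
weakens the constraint.

For a disjunction, $T$ guesses the order of the two logarithms, say $s$ and
$s+\rho$ with $\rho\ge0$. The logarithm $s''$ of the disjunction should satisfy
\[
s''=s-\varphi(\rho,s),\qquad\text{where}\quad
\varphi(\rho,s)=\log\bigl(1+2^{-\rho}(1-2^{-s})\bigr).
\]
For each of $\rho$ and $s$, the machine guesses and imposes a range, which is
an interval $[i\eta,(i+1)\eta]\subseteq[0,l]$ with $i$ an integer, or the
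half-line $[l,\infty)$. Since $|\partial\varphi/\partial\rho|\le2^{-\rho}$ and
$|\partial\varphi/\partial s|\le2^{-s}$, the function $\varphi$ varies by at
most $3\eta$ on the product of the two ranges. The machine computes a rational
$\tilde\varphi$ within $\eta$ of the value of $\varphi$ at the left endpoints,
and replaces the equation with $|s''-s+\tilde\varphi|\le4\eta$. This
constraint follows from the equation, and implies it up to $8\eta$.

The resulting linear system is built and tested for solvability in time
polynomial in $k+n$~\cite{Schrijver}. If it is solvable, $T$ prints $k$
symbols and accepts. Some guess succeeds when $n=N_\KB(k+1)$, and this gives
the upper bound on $t_T(k)$. Conversely, a solution defines the concept and
role names on $n$ elements. By Stability and induction, every subconcept takes
the value given by the solution up to a factor $2^{O(\eta)}$. Every axiom then
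has degree at least $(1-2^{-k-1})2^{-O(\eta)}$, which exceeds $1-2^{-k}$ if
$c_0$ is large. Since the computation has at least $n$ steps and $N_\KB$ is
nondecreasing, $N_\KB(k)\le t_T(k)$ for all $k$.
\end{pf}

\begin{corollary}
\label{cor:fast}
Under Product semantics, for every computable function $f$ there is a KB with
a witnessed model such that $f(k)\le N_\KB(k)<\infty$ for all large $k$.
\end{corollary}

\begin{pf}
Let $T$ guess $k$, wait $\max_{j\le2k}f(j)$ steps, print $k$ symbols and
accept. Then apply the first item of Theorem~\ref{thm:product}.
\end{pf}

\section{Discussion}
\label{sec:discussion}

We close with some consequences of these results and with their limits.

The first consequence concerns the format of $\KB_2$. The undecidability proof
of~\cite{CS11} uses several concept names and several roles, and the modal
result of~\cite{Vidal} corresponds to a single role. Lemma~\ref{lem:machines}
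shows that nothing beyond the format of $\KB_2$ is needed.

\begin{theorem}[\L ukasiewicz Case]
Satisfiability of $1$-flat KBs is undecidable. The same holds for witnessed
and for strongly witnessed models.
\end{theorem}

\begin{pf}
Take a deterministic stack machine with one move per instruction, which halts
when no instruction applies. It fits $(1,p)$ for large $p$, so
Lemma~\ref{lem:machines} gives a $1$-flat KB $\KB$. If the machine never
halts, it has an $\infty$-run and $\KB$ is satisfiable. If it halts and its
stacks stay lower than $h$, then it has no $h$-fragment. In that case
$N_\KB(k)=\infty$ for large $k$, and $\KB$ is unsatisfiable by
Proposition~\ref{prop:upper}. The three notions of satisfiability agree by
Theorem~\ref{thm:gap}.
\end{pf}

The second consequence concerns reasoners that search for finite models with a
numerical tolerance. Under \L ukasiewicz semantics, such a search succeeds on
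every satisfiable KB and for every positive tolerance. By
Proposition~\ref{prop:repair}, an error below $2^{-cn}$ on $n$ elements even
certifies that an exact model exists. By Proposition~\ref{prop:K2}, this
threshold has to be exponentially small. Under Product semantics, the search
is guaranteed to succeed within size polynomial in $1/\eps$ if there is a
strongly witnessed model, which is the notion adopted in~\cite{BBS}.
Corollary~\ref{cor:fast} shows that a witnessed model gives no computable
guarantee.

Finally, $N_\KB$ is attached to the axioms as they are written, and we do not
claim that it is invariant under logical equivalence. Two problems remain
open. Under \L ukasiewicz semantics we have determined all exponents, but not
all rates up to a constant factor: $N_\KB$ is computable for satisfiable
$\KB$, whereas Theorem~\ref{thm:rates} asks for an easy function. Under
Product semantics we have not determined which rates between $\log k$ and
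$2^{O(k)}$ belong to KBs with a strongly witnessed model.

\end{document}
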